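# A Short Proof of the $O(1/t)$ Rate of the Multiplicative Gradient Algorithm for Log-Optimal Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhao's ergodic and non-ergodic $O(1/t)$ bounds for the multiplicative gradient algorithm on the log-optimal investment problem with finitely many scenarios, started from a positive portfolio. The assumptions and constants are unchanged. The proof computes one Kullback–Leibler divergence, attached to the whole run of the algorithm. Its nonnegativity gives the monotonicity of the objective, the fixed-point property of optimal solutions, and the rate.

## 1 Introduction

This note concerns the problem

$$
(P):\qquad f^*:=\max_{x\in\Delta_n}\Big\{f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\},
$$

where $\Delta_n$ is the probability simplex in $\mathbb R^n$, the weights $p_j$ are positive and sum to one, and each $a_j=(a_{j1},\dots,a_{jn})$ is nonnegative and nonzero. The objective is finite on $\Omega:=\{x\in\Delta_n: a_j^\top x>0\ \ \forall j\in[m]\}$. This set contains every positive point of $\Delta_n$, and the maximum is attained in it.

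If $a_j$ lists the returns of $n$ stocks in a scenario of probability $p_j$, then $(P)$ asks for the portfolio with the largest expected log return [1]. The same problem arises in emission tomography [2] and rate-distortion theory [3].

The multiplicative gradient (MG) algorithm generates $x^{t+1}=(x^t)^+$, where

$$
x_i^+:=x_i\nabla_i f(x),\qquad \nabla_i f(x)=\sum_{j=1}^m w_{ij}(x),\qquad w_{ij}(x):=\frac{p_j a_{ji}}{a_j^\top x}\qquad(x\in\Omega).
$$

Observe that

$$
\sum_{j=1}^m x_iw_{ij}(x)=x_i^+\qquad\text{and}\qquad \sum_{i=1}^n x_iw_{ij}(x)=p_j. \tag{1}
$$

Hence $x^+\in\Delta_n$. In fact $x^+\in\Omega$, because $a_{ji}x_i>0$ implies $a_{ji}x_i^+>0$. The algorithm is therefore well defined from every $x^0\in\Omega$.

Zhao [4, Theorem 1] proved that if $x^0>0$, then both the last and the averaged iterate have optimality gap at most $D(x^*,x^0)/(t+1)$. Here $x^*$ is any optimal solution and $D$ is the Kullback–Leibler (KL) divergence. That proof, the simplest we know of, has four parts:

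- the KKT conditions at $x^*$;
- Cover's ascent inequality [1], proved by Jensen's inequality;
- a bound on the gap, proved by a second use of Jensen's inequality;
- a telescoping argument with the Lyapunov function $D(x^*,x^t)$.

This Lyapunov function goes back to the analysis of the Blahut–Arimoto algorithms [5, 3]. As noted in [6] and in the revised version of [4], a recursion for it that implies the rate also appears in Iusem [7]. Other proofs interpret MG as mirror descent on a surrogate objective, and use relative smoothness [8, 9]. For the uniform starting point, convexity of the log-gradient gives the ergodic bound $\ln(n)/(t+1)$ [6].

We replace the four parts above by a single computation. Writing out $\sum_i x_i^{t+1}=1$ in terms of $x^0$ turns a run of MG into a probability distribution on $[n]\times[m]^{t+1}$. Its KL divergence from a second, explicit distribution is exactly $D(x^*,x^0)$ minus the sum of the optimality gaps at $x^0,\dots,x^t$. The same formula holds with an extra term when $x^*$ is replaced by an arbitrary point of $\Omega$, and its case $t=0$ supplies everything else. No optimality conditions, separate ascent argument or Lyapunov recursion are needed.

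Our contribution is this proof. The joint distribution in (1) is the usual one of the EM algorithm [10, 2]. The closest earlier argument is that of Csiszár and Tusnády [11], who compare distributions on $[n]\times[m]$ one step at a time. The inequality in Lemma 1 can also be obtained by combining their three- and four-point properties and summing over the steps; see [12] for how such properties yield rates. We have not seen it derived from one divergence for the whole run.

## 2 Convergence Analysis

For probability distributions $u,v$ on a finite set, let

$$
D(u,v):=\sum_{s:\,u_s>0}u_s\ln(u_s/v_s)\in\mathbb R\cup\{+\infty\}.
$$

On the simplex this is the Bregman divergence written $D_h$ in [4]. We use Gibbs' inequality: $D(u,v)\ge0$, with equality only if $u=v$.

**Lemma 1.** *Let $y\in\Omega$, and let $\{x^k\}_{k\ge0}$ be the MG iterates from any $x^0\in\Omega$. Then for every $t\ge0$,*

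$$
\sum_{k=0}^t\Big[f(y)-f(x^k)+D(y^+,y)\Big]\le D(y^+,x^0). \tag{2}
$$

**Proof.** We may assume that the right-hand side is finite. For $(i,j_0,\dots,j_t)\in[n]\times[m]^{t+1}$, set

$$
Q:=x_i^0\prod_{k=0}^t w_{ij_k}(x^k),\qquad\qquad P:=y_i^+\prod_{k=0}^t\frac{w_{ij_k}(y)}{\nabla_i f(y)},
$$

with $P:=0$ if $y_i^+=0$.

Summing $Q$ over $j_0,\dots,j_t$ gives $x_i^0\prod_k\nabla_i f(x^k)=x_i^{t+1}$, so $Q$ is a probability distribution. Summing $P$ over all the $j$'s except $j_k$ gives $y_iw_{ij_k}(y)$. So by (1), $P$ is a probability distribution under which $i$ has law $y^+$ and each $j_k$ has law $p$.

Wherever $P>0$ we have $Q>0$, and the factors $p_{j_k}a_{j_ki}$ cancel in the ratio:

$$
\ln\frac PQ=\ln\frac{y_i^+}{x_i^0}-\sum_{k=0}^t\Big[\ln\frac{a_{j_k}^\top y}{a_{j_k}^\top x^k}+\ln\frac{y_i^+}{y_i}\Big].
$$

Each logarithm on the right depends on only one index. Taking expectations under $P$ therefore gives

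$$
0\le D(P,Q)=D(y^+,x^0)-\sum_{k=0}^t\Big[f(y)-f(x^k)+D(y^+,y)\Big].\qquad\square
$$

Write $\delta(x):=f^*-f(x)$ for the optimality gap.

**Theorem 1** (Zhao [4]). *Let $x^*$ be any optimal solution of $(P)$, and let $\{x^t\}_{t\ge0}$ be the MG iterates from $x^0\in\Delta_n$ with $x^0>0$. For every $t\ge0$, the following bounds hold.*

1. *Ergodic: $\ \delta(\bar x^t)\le \dfrac{D(x^*,x^0)}{t+1}$, where $\bar x^t:=\dfrac1{t+1}\sum_{k=0}^t x^k$.*

2. *Non-ergodic: $\ \delta(x^t)\le \dfrac{D(x^*,x^0)}{t+1}$.*

**Proof.** Lemma 1, with $t=0$ and starting point $y^+$, reads

$$
f(y^+)-f(y)\ge D(y^+,y)\qquad\text{for all } y\in\Omega. \tag{3}
$$

Thus $\delta(x^k)$ is non-increasing in $k$. Moreover $(x^*)^+=x^*$, since the left-hand side of (3) cannot be positive at $y=x^*$. Lemma 1, with $y=x^*$ and the given $x^0$, now reads

$$
\sum_{k=0}^t\delta(x^k)\le D(x^*,x^0). \tag{4}
$$

This sum is at least $(t+1)\delta(\bar x^t)$ by concavity of $f$, and at least $(t+1)\delta(x^t)$ by monotonicity. $\square$

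**Remark 1.** Inequality (3) is Cover's ascent inequality [1, Theorem 1], which here is a special case of the bound that gives the rate. Together with (4), it also gives the slightly sharper estimate $\delta(x^t)\le\big(D(x^*,x^0)-\delta(x^0)\big)/t$ for $t\ge1$. This is the form obtained by mirror descent in [9, Theorem 7].
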